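# Finite readout can break the Vapnik–Chervonenkis dimension bound for quantum circuit learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** machine learning, quantum circuit, VC dimension, measurement shots

## Abstract

Chen *et al* proved that thresholding the exact expectation value of a circuit that uploads feature $i$ through $n_i$ rotations gives Vapnik–Chervonenkis (VC) dimension at most $D=\prod_i(2n_i+1)$. They left open the effect of finite readout. We study the same classifiers with the expectation value replaced by the mean of $S$ independent shots. When the width and the trainable gates are unrestricted, the largest VC dimension of the most likely label is exactly $\prod_i(2Sn_i+1)$. With arbitrary trainable unitaries and the observable $\sum_j2^{-j}Z_j$ on $O(\log 2S)$ qubits, $\Omega(\prod_i(n_i+1)\log 2S)$ points can be given any labels, each with probability at least $0.9$. So no vanishing distribution-free generalization bound can depend only on the $n_i$ and the number $N$ of examples, even for one encoding gate. Conversely, for every observable the generalization error is $O(\sqrt{D\log(2S)/N}\,\log^3 2N)$. In the worst case this rate is optimal up to logarithmic factors in $N$ and $D$, provided that the input dimension is fixed or $S\ge D^{15}$.

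## 1. Introduction

Supervised learning is among the proposed uses of near-term quantum hardware [1]. In quantum circuit learning (QCL) [2], a classical input sets some rotation angles of a trainable circuit, and the label is the sign of a shifted expectation value. Data re-uploading [3] lets each feature enter several times.

Whether such a model overfits can be decided by VC theory [4]. Chen *et al* [5] proved the bound

$$d_{VC}\le D:=\prod_{i=0}^{d-1}(2n_i+1),\tag{1}$$

where feature $i$ is uploaded $n_i$ times. The bound holds for any width, any observable, any input-independent gates and any input-independent noise. A device, however, returns a sample mean and not an expectation value. The conclusion of [5] raises the question of how this affects generalization.

The Fourier description behind (1) also appears in [6]. Caro *et al* [7] use it to bound the generalization error of Lipschitz losses of exact expectation values, and Mauser *et al* [8] find VC dimension $2\ell+1$ for a single-qubit model with $\ell$ layers. Several works consider finite readout. The closest is [9], whose upper bounds cover post-processed repeated runs. They grow logarithmically with the number of runs, but depend on the number of trainable gates. Catak [10] treats two-outcome measurements with Lipschitz losses, which excludes the hard threshold. Recio-Armengol *et al* [11] ask when one shot suffices for prediction, and Gan *et al* [12] study classical learning from finite-shot labels. To our knowledge, it was not known whether an encoding-only bound holds uniformly in the number $S$ of shots. Applying the argument of [5] to $S$ copies of the circuit gives the complexity

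$$D_S:=\prod_{i=0}^{d-1}(2Sn_i+1).\tag{2}$$

One might expect (2) to be an artifact, since the sample mean converges to the expectation value. We show that (2) is the exact worst-case VC dimension of the most likely label (Theorem 1). The generalization error is nevertheless controlled by the much smaller quantity

$$T:=D\log_2(2S)\tag{3}$$

(Theorem 2). The factor $\log S$ cannot be removed (Theorem 3). Our lower bounds use many-valued observables on a number of qubits that grows with $S$. For two-valued observables, (1) survives.

Several ingredients have earlier sources. It is known that the probability that a sum is positive can vary irregularly with the number of summands, for random walks [13] and for dice [14]. Lemma 1 combines the determinant arguments of online learning [15, 16] with the potential method for tracking a moving predictor [17]. The separation of a distribution into a middle part and tails in Lemma 2 goes back to Kolmogorov [18].

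Section 2 fixes the model. Section 3 states and proves the theorems, and section 4 discusses their consequences and limits.

## 2. Preliminaries

Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

### 2.1. Quantum circuit learning with finite readout

The input is $x\in[-1,1]^d$. Feature $x_i$ enters through $n_i\ge1$ gates $R_Y(\phi_i)$ or $R_Z(\phi_i)$, where $\phi_i=\phi_i(x_i)$ is a fixed encoding map. The initial state and all other operations are independent of $x$.

Let $\mathcal V_S$ be the space of real trigonometric polynomials of degree at most $Sn_i$ in each $\phi_i$, and let $\mathcal V=\mathcal V_1$. As spaces of functions of $x$, they have dimensions at most $D_S$ and $D$. By [5, proofs of Theorem 1 and Corollaries 2 and 3], the probability of every measurement outcome belongs to $\mathcal V$.

A hypothesis $h$ consists of such a circuit, an observable $O$ and a threshold $c\in\mathbb R$. A hypothesis set $H$ is any collection of hypotheses with the same $\phi_i$ and $n_i$. The *ideal* classifier is $\operatorname{sgn}(\langle O\rangle+c)$, with $\operatorname{sgn}(0)=-1$. The *$S$-shot* classifier measures $O$ in $S$ independent runs, obtains eigenvalues $o_1,\dots,o_S$, and returns

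$$\hat h(x)=\operatorname{sgn}\Big(\frac1S\sum_{s=1}^So_s+c\Big).\tag{4}$$

We write $q_h(x)=\mathbb P[\hat h(x)=1]$.

All our lower bounds use the following hypothesis set $H_w$. There are $\sum_in_i$ data qubits and $w$ readout qubits. The circuit applies an arbitrary trainable unitary, then $R_Z(\pi x_i)$ to $n_i$ data qubits for each $i$, and then a second arbitrary trainable unitary. The observable is fixed:

$$O_w=\sum_{j=1}^w2^{-j}Z_j.\tag{5}$$

For $c=2^{-w}$, the quantity $2^{w-1}(o+c)$ ranges over the integers in $(-2^{w-1},2^{w-1}]$. For a generalized measurement $\{E_u\}$ with outcomes in this range, the isometry $|\psi\rangle\mapsto\sum_u\sqrt{E_u}|\psi\rangle|u\rangle$ extends to a unitary. We may therefore specify a member of $H_w$ by an initial state of the data qubits and a measurement with integer output, using classical randomness freely. Its label is the sign of the sum of $S$ outputs.

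We use the standard phase measurement (see, for example, [19]). Prepare $k$ qubits in the state $(k+1)^{-1/2}\sum_{j=0}^k|1^j0^{k-j}\rangle$ and apply $R_Z(\phi)$ to each. For $M\ge k+1$, a Fourier measurement of $j$ over $\mathbb Z_M$ returns $z$ with probability

$$\frac1M\sum_{|l|\le k}\Big(1-\frac{|l|}{k+1}\Big)e^{\mathrm il(\phi-2\pi z/M)}.\tag{6}$$

Two cases are needed.

* **(P1)** If $M=k+1$ and $\phi=2\pi z/M$, the outcome is $z$ with certainty.
* **(P2)** If $M=2k+1$, the values of (6) on the grid $\phi\in2\pi\mathbb Z_M/M$ form a symmetric circulant matrix with eigenvalues $1-|l|/(k+1)\ge1/(k+1)$. In particular, the $M$ probabilities form a basis of the trigonometric polynomials of degree at most $k$.

### 2.2. Statistical learning theory

For $N$ i.i.d. examples $(x^{(j)},y^{(j)})$, the out-of-sample and in-sample errors are

$$E_{out}(h)=\mathbb P[\hat h(x)\ne y],\qquad E_{in}(h)=\frac1N\sum_{j=1}^N\mathbb P_{\rm shots}[\hat h(x^{(j)})\ne y^{(j)}].$$

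Both are averaged over the shots. We make the usual measurability assumptions.

Let $d_{VC}^{(S)}$ be the VC dimension of the most likely labels $\{\operatorname{sgn}(q_h-\frac12):h\in H\}$. A set of points is *reliably shattered* if, for every labelling, some $h\in H$ returns the prescribed label at each point with probability at least $0.9$. Let $d_{rel}^{(S)}$ be the largest size of such a set. It is a lower bound on the fat-shattering dimension [20] of $\{q_h\}$ at scale $0.4$.

We use the following known results.

* **(K1)** The signs of the functions in a real vector space of dimension $R$ form a class of VC dimension $R$ [21].
* **(K2)** A class of sets of VC dimension at most $R$ has at most $M^R+1$ traces on $M$ points. For every distribution and $0<\gamma\le1$, there is a multiset of at most $(2R/\gamma)^C$ points whose frequencies approximate the probabilities of all sets in the class within $\gamma$ [4].
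* **(K3)** Suppose that on any $N$ points a class of $[0,1]$-valued losses has a sup-norm $\gamma$-cover of size at most $\mathcal N(\gamma)$. Then
$$\mathbb E\sup|E_{out}-E_{in}|\le\frac C{\sqrt N}\Big(1+\int_{1/\sqrt N}^1\sqrt{\ln\mathcal N(\gamma)}\,d\gamma\Big).$$
The supremum exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2N)}$ with probability at most $\delta$ [22, chapters 4 and 5].
* **(K4)** For i.i.d. real random variables $\chi_1,\chi_2,\dots$ and $\lambda>0$, Esseen's inequality [23] states that
$$\sup_z\mathbb P\Big[z\le\sum_{s=1}^S\chi_s\le z+\lambda\Big]\le\frac{C\lambda}{\sqrt{S\,\mathbb E\min\{(\chi_1-\chi_2)^2,\lambda^2\}}}.$$

## 3. Main results

### 3.1. Exact VC dimension

**Theorem 1 (VC dimension with finite readout).** *Every hypothesis set satisfies $d_{VC}^{(S)}\le D_S$. For every $S$ and $n_0,\dots,n_{d-1}$, and all sufficiently large $w$, the set $H_w$ has*

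$$d_{VC}^{(S)}=\prod_{i=0}^{d-1}(2Sn_i+1),$$

*while its ideal classifiers have VC dimension exactly $D$.*

**Proof.** The function $q_h$ is a sum of products of $S$ outcome probabilities. Hence $q_h-\frac12\in\mathcal V_S$, and (K1) gives the upper bound.

For the lower bounds, apply (P2) to every feature. This gives a measurement whose outcome probabilities $p_1,\dots,p_D$ form a basis of $\mathcal V$. Let $g=\sum_z\gamma_zp_z\in\mathcal V$, and let $\kappa>0$ be small. After outcome $z$, toss a $\pm1$ coin with mean $\kappa\gamma_z$. The result has mean $\kappa g(x)$. So the ideal classifiers include $\operatorname{sgn}g$ for every $g\in\mathcal V$, and their VC dimension is $D$.

Now take the product grid with $2Sn_i+1$ equally spaced angles in coordinate $i$, and fix a labelling of its $D_S$ points. Some $f\in\mathcal V_S$ interpolates the labels. Products of $S$ elements of $\mathcal V$ span $\mathcal V_S$, so we can write

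$$f=\sum_{a\in\mathcal A}g_a\,p^a,\qquad g_a\in\mathcal V,\quad p^a=\prod_zp_z^{a_z},$$

where $\mathcal A$ is the set of vectors of $D$ non-negative integers with sum $S-1$.

Put $v_z=(2S)^z$. An *ordinary shot* measures $z$ and outputs $\pm v_z$ with a fair sign. Suppose that $S-1$ ordinary shots have sum $a\cdot v$. The signed count of each $v_z$ differs from $a_z$ by less than $2S$, so reduction modulo successive powers of $2S$ shows that it equals $a_z$. Since $\sum_za_z=S-1$, all signs are positive. This event therefore has probability

$$b_a\,p^a(x),\qquad b_a=2^{1-S}\frac{(S-1)!}{\prod_za_z!}.\tag{7}$$

A *special shot* chooses $a\in\mathcal A$ uniformly and produces a sign $\zeta$ with mean $\kappa g_a(x)/b_a$, where $\kappa>0$ is small enough for all $a$. It outputs $\pm a\cdot v+\zeta/2$ with an independent fair sign.

Let each shot be special with probability $\epsilon$ and ordinary otherwise. Let $\Delta(x)$ be the probability that the sum is positive minus the probability that it is negative. With no special shot, the sum is symmetric and contributes nothing to $\Delta$. With exactly one, and given $a$, the sum is $I+\zeta/2$, where $I$ is a symmetric integer variable independent of $\zeta$. Its mean sign is $\mathbb P[I=0]\,\mathbb E\zeta$, which equals $\kappa g_ap^a$ by (7). Thus

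$$\Big|\Delta(x)-S\epsilon(1-\epsilon)^{S-1}\frac{\kappa f(x)}{|\mathcal A|}\Big|\le S^2\epsilon^2.$$

For small $\epsilon>0$, the function $\Delta$ is non-zero and has the prescribed sign at every grid point.

It remains to deal with ties. Multiply each output by $4SK$ and add an independent uniform integer from $[-K,K]$. Non-zero sums keep their signs and zero sums become symmetric, so $\Delta$ is unchanged. A zero sum now has probability at most $1/(2K+1)$, so $|2q_h-1-\Delta|\le1/(2K+1)$. For large $K$, the most likely labels are the prescribed ones. The outputs are bounded integers and there are finitely many labellings, so every sufficiently large $w$ accommodates all of them. ∎

### 3.2. Generalization upper bound

In the preceding proof, $q_h$ is very close to $\frac12$. The next theorem shows that most of the dimension $D_S$ has no statistical effect.

**Theorem 2 (Generalization upper bound).** *For every hypothesis set, every $S$ and every data distribution,*

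$$\mathbb E\sup_{h\in H}|E_{out}(h)-E_{in}(h)|\le C\ln^3(2N)\sqrt{\frac{D\log_2(2S)}N}.\tag{8}$$

*With probability at least $1-\delta$, the supremum is at most the right-hand side plus $\sqrt{\ln(1/\delta)/(2N)}$.*

The observable may have any number of eigenvalues at any scales, so its parameters cannot be counted directly. We instead sweep through the spectrum and record only a few corrections. Fix $N$ sample inputs, and regard $\mathcal V$ as a space of functions on them.

**Lemma 1 (Tracking with few records).** *Let $0<\epsilon\le1$. Let $p_1,\dots,p_m\in\mathcal V$ satisfy $0\le Sp_t\le\epsilon$ and $\sum_tp_t=1$, and put $\beta_t=1+S\sum_{t'>t}p_{t'}$. Designate some times in $\{1,\dots,m\}$ as restarts. Let $\rho_0=0$ and $\rho_1,\dots,\rho_m\ge0$ satisfy $\rho_t\ge\rho_{t-1}$ whenever $t$ is not a restart. Define $g_t=0$ if $t=0$ or $t$ is a restart, and $g_t=g_{t-1}+S\rho_tp_t$ otherwise.*

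*Then there is a chronological list of at most $CT/\epsilon$ records with the following properties. Record $r$ consists of a time $t(r)$, a sample point and a symbol, which is a sign or a power of two in $[1,2S]$. The sequence of points and symbols alone determines functions $k_r\in\mathcal V$ such that, at every sample point and every time,*

$$|g_t-\hat g_t|\le\epsilon\rho_t\beta_t,\qquad \hat g_t=\sum_r\rho_{t(r)}k_r.\tag{9}$$

*The sum runs over the records made since the latest restart, up to and including time $t$.*

**Proof.** Let $D'\le D$ be the dimension of $\mathcal V$ on the sample, and let $v_x\in\mathbb R^{D'}$ be the values of a fixed basis at $x$. Choose $D'$ points whose vectors have the largest absolute determinant, and scale the basis so that this determinant is $1$. Let $\omega_t(x)$ be the least power of two that is at least $\beta_t(x)$. Then $\omega_t\le\min\{2\beta_t,2S\}$.

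We maintain a growing list of *anchors* $(x,\omega)$, which is kept across restarts. Initially it contains the chosen points with weight $\omega_0$. The anchors define a Euclidean norm on $\mathcal V$,

$$\|f\|^2=\sum_{(x,\omega)}\frac{f(x)^2}{\omega^2},\qquad\text{with matrix}\quad\Sigma=\sum_{(x,\omega)}\frac{v_xv_x^{\mathsf T}}{\omega^2}.$$

At a restart, or when $\rho_t=0$, we have $g_t=\hat g_t=0$ and make no record. At any other time, let $e=(g-\hat g)/\rho_t$ denote the current normalized error, and do the following.

1. Advance $g$ from $g_{t-1}$ to $g_t$. This adds $Sp_t$ to $e$.
2. While some $x$ and $f\in\mathcal V$ satisfy $|f(x)|>\omega_t(x)\|f\|$, add the anchor $(x,\omega_t(x))$ and record it, with $k_r=0$.
3. While some $x$ satisfies $|e(x)|>\epsilon\beta_t(x)$, record $x$ and the sign of $e(x)$. Let $k$ be the unit vector of $\mathcal V$ that maximizes $k(x)$. Set $k_r=\frac\epsilon2\operatorname{sgn}(e(x))\,k$ and add $\rho_tk_r$ to $\hat g$.

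The functions $k_r$ depend only on the points and symbols, and (9) holds when step 3 ends. It remains to count the records, which also shows that the loops end.

An anchor is added only if $v_x^{\mathsf T}\Sigma^{-1}v_x>\omega_t(x)^2$, so each addition at least doubles $\det\Sigma$. With $J$ anchors, the Cauchy–Binet formula gives

$$2^{J-D'}(2S)^{-2D'}\le\det\Sigma\le\binom J{D'}\le\Big(\frac{3J}{D'}\Big)^{D'}.$$

Hence $2^{J/D'}\le24S^2J/D'$, and so $J\le CT$.

To count the corrections, consider $\|e\|^2$. It starts at zero, and neither a restart nor an increase of $\rho$ raises it. Before step 1 we have $|e|\le\epsilon\beta_{t-1}$, and every anchor $(x,\omega)$ has $\beta_{t-1}(x)\le\omega$. Step 1 therefore raises the term of this anchor by at most

$$\frac{2\epsilon\omega Sp_t(x)+(Sp_t(x))^2}{\omega^2}\le\frac{3\epsilon Sp_t(x)}\omega.$$

Over all times after the anchor was added, these increases sum to at most $3\epsilon$. After step 1 we have $|e|\le3\epsilon\beta_t$, so a new anchor adds at most $9\epsilon^2$. The total increase of $\|e\|^2$ is thus at most $12\epsilon J$.

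In step 3, $e(x)=k(x)\langle e,k\rangle$, and step 2 ensures $k(x)\le2\beta_t(x)$. So $|\langle e,k\rangle|>\epsilon/2$, and the correction lowers $\|e\|^2$ by at least $\epsilon^2/4$. There are at most $48J/\epsilon$ corrections. ∎

The next lemma says that a coarse description of a distribution and one precise number suffice to approximate the law of a sum of $S$ samples. Write $r(p)=\min\{p,1-p\}$.

**Lemma 2 (Comparison of sums).** *Let $0<\eta\le\frac14$. Let $\xi$ and $\chi$ be finitely supported random variables whose distribution functions $F$ and $G$ satisfy*

$$|F-G|\le\eta\,\big(r(G)+1/S\big).\tag{10}$$

*Put $Q(p)=\min\{u:G(u)\ge p\}$, $\tau=\min\{\frac12,\frac1{\eta S}\}$, $a=Q(\tau)$ and $b=Q(1-\tau)$. Suppose that $\theta\in\mathbb R$ satisfies*

$$\Big|\theta-S\int_a^b(G-F)\,du\Big|\le3(b-a).\tag{11}$$

*Then sums of $S$ independent copies satisfy*

$$\Big|\mathbb P\Big[\sum_s\xi_s>0\Big]-\mathbb P\Big[\sum_s\chi_s+\theta>0\Big]\Big|\le C\sqrt\eta\,\ln(1/\eta).$$

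**Proof.** We first bound $\mathbb P[\sum_s\xi_s>0]$ from below.

*The tails.* On $[0,1]$ define

$$\Theta(p)=\eta\min\{r(p)+1/S,\ (2\tau+1/S-r(p))_+\},\qquad\psi(p)=\min\{1,p+\Theta(p)\}.$$

The function $\Theta$ is $\eta$-Lipschitz, so $\psi$ is the distribution function of a variable $W\in[0,1]$. Let $Q(0)$ be a point below both supports. Put $\chi'=Q(W)$, and let $G'$ be its distribution function. Then $G'=\psi(G)$ on $[Q(0),\infty)$. Outside $[a,b)$ we have $r(G)\le\tau$, and therefore

$$G'\ge F\ \text{ outside }[a,b),\qquad 0\le G'-G\le\eta\,(r(G)+1/S)\ \text{ everywhere}.\tag{12}$$

Consider the squared Hellinger distance $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ between the law of $W$ and the uniform law. The atom at zero contributes $\eta/S$. The interval on which $\psi=1$ has length at most $2\eta/S$. Elsewhere the density differs from $1$ by at most $\eta$, and does so on a set of length at most $4\tau+2/S\le6/(\eta S)$. The total is at most $9\eta/S$. Squared Hellinger distance is subadditive under products and bounds the squared total variation distance. Hence the laws of $\sum_s\chi'_s$ and $\sum_s\chi_s$ differ by at most $3\sqrt\eta$ in total variation.

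*The middle.* Generate $\xi$ and $\chi'$ from one uniform variable $U$ through their quantile functions. By (12),

$$\xi-\chi'\ \ge\ Z:=\int_a^b\big(\mathbf 1[U\le G'(u)]-\mathbf 1[U\le F(u)]\big)\,du.$$

If $a=b$, then $Z=\theta=0$ and the lower bound follows. Assume $a<b$, so that $\tau=1/(\eta S)$. We have $|Z|\le b-a$, and (11) and (12) give $S\,\mathbb EZ\ge\theta-3(b-a)$.

For $u\in[a,b)$, let $I_u$ be the interval between $F(u)$ and $G'(u)$. Since $r(G(u))\ge\tau\ge1/S$, this interval lies within $2\eta\,r(G(u))$ of $G(u)$. If $u<v$ and $I_u$ meets $I_v$, then $G(v)-G(u)\le\frac12$, so one of $G(u)$ and $1-G(v)$ is at least $\frac14$. In that case

$$|I_u\cap I_v|\le4\eta\min\{G(u),1-G(v)\}\le16\eta\,G(u)(1-G(v)).$$

Let $\bar\chi$ be $\chi$ clipped to $[a,b]$. Integration gives

$$\mathbb EZ^2\le32\eta\iint_{a\le u<v<b}G(u)(1-G(v))\,du\,dv=16\eta\operatorname{Var}\bar\chi.$$

Put $\lambda^2=2\eta S\operatorname{Var}\bar\chi$. The variable $\bar\chi$ has mass at least $\tau$ at each endpoint, so $\operatorname{Var}\bar\chi\ge\tau(b-a)^2/2$ and $\lambda\ge b-a$. Thus $|Z|\le\lambda$ and $S\,\mathbb EZ^2\le8\lambda^2$. By Bernstein's inequality, with probability at least $1-\eta$,

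$$\sum_s\xi_s\ \ge\ \sum_s\chi'_s+\theta-C\lambda\ln(1/\eta).\tag{13}$$

*Anticoncentration.* We have $|\bar\chi_1-\bar\chi_2|\le\min\{|\chi_1-\chi_2|,\lambda\}$. By (K4), the sum $\sum_s\chi_s$ lies in any given interval of length $\lambda$ with probability at most $C\lambda/\sqrt{2S\operatorname{Var}\bar\chi}=C\sqrt\eta$. Together with (13) and the total variation estimate, this proves the lower bound.

For the upper bound, take $\psi(p)=\max\{0,p-\Theta(p)\}$ and place the missing mass $\eta/S$ of $\chi'$ above both supports. Then $G'\le F$ outside $[a,b)$, and $0\le G-G'\le\eta(r(G)+1/S)$. Hence $\xi-\chi'\le Z$ and $S\,\mathbb EZ\le\theta+3(b-a)$. The Hellinger, variance and anticoncentration estimates are unchanged. ∎

**Proof of Theorem 2.** We claim that on any $N$ inputs, for $0<\gamma\le1$, the functions $q_h$ have a sup-norm $\gamma$-cover with

$$\ln\mathcal N(\gamma)\le CT\gamma^{-2}\ln^4(2NT/\gamma).\tag{14}$$

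The loss at $(x,y)$ is $\frac12-y(q_h(x)-\frac12)$, so the same bound holds for the losses. If $T\le N$, the theorem then follows from (K3). If $T>N$, it is trivial.

To prove the claim, take $\eta=\gamma^2/(C\ln^2(2/\gamma))$, with $C$ large enough that Lemma 2 applies and has error at most $\gamma/2$. Put $\epsilon=\eta/3$. Given $h$, list the possible values of $o+c$ as $u_1\le\dots\le u_m$, with probabilities $p_t\in\mathcal V$. By repeating values and splitting their probabilities equally, we may assume $Sp_t\le\epsilon$. Put $F_t=p_1+\dots+p_t$.

*Step 1: a short transcript.* Apply Lemma 1 with $\rho_t=1$ for $t\ge1$ and no restarts, once in increasing and once in decreasing order of $t$. This gives estimates $F_t^\pm$ with

$$|F_t-F_t^+|\le\epsilon(1-F_t+1/S),\qquad|F_t-F_t^-|\le\epsilon(F_t+1/S).\tag{15}$$

Let $t_1<\dots<t_P$ consist of $1$, $m$ and the indices at which these two runs make records. Then $P\le CT/\epsilon$, and both estimates are constant for $t_j\le t<t_{j+1}$.

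For each $\ell\ge0$ with $2^\ell\le P$, apply Lemma 1 twice more, once in each direction. The restarts are the indices $t_j$ with $2^\ell\mid j$. Take $\rho_t=|u_t-u_{t_*}|$, where $t_*$ is the latest restart in the direction of the run, and take $\rho_t=0$ before the first restart.

Call an index *marked* if it is $1$, $m$ or the index of a record in any run. The numbers of records and of marked indices are at most

$$R=\lceil C(T/\epsilon)\ln(T/\epsilon)\rceil.$$

The *transcript* of $h$ gives the number of marked indices and the records of each run, with each index replaced by its rank among the marked indices. There are at most $(NR)^{CR}$ transcripts.

Let $\mathbf u\in\mathbb R^R$ list the values $u_t$ at the marked indices, padded with zeros. Fix a sample point $x$, and call a quantity *known* if it depends only on the transcript and $x$. By (9), the $F^\pm_{t_j}$ are known numbers. The estimates of the other runs at the indices $t_j$ are known linear forms in $\mathbf u$.

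*Step 2: a surrogate distribution.* Choose known numbers $0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_P=1$ such that, for $j\ge1$, (15) holds at $t=t_j$ with $\Gamma_j$ in place of $F_{t_j}$. This is possible because the constraints are known and the $F_{t_j}$ satisfy them. Let $\chi$ equal $u_{t_j}$ with probability $\Gamma_j-\Gamma_{j-1}$.

If $t_j$ is the last of $t_1,\dots,t_P$ not exceeding $t$, the triangle inequality and (15) give

$$|F_t-\Gamma_j|\le\frac{2\epsilon}{1-\epsilon}\big(r(\Gamma_j)+1/S\big)\le\eta\big(r(\Gamma_j)+1/S\big).\tag{16}$$

So $\xi=o+c$ and $\chi$ satisfy (10).

*Step 3: the shift.* We construct a known linear form $\theta(\mathbf u)$ satisfying (11). Let $i$ and $k$ be the first indices with $\Gamma_i\ge\tau$ and $\Gamma_k\ge1-\tau$. Then $a=u_{t_i}$ and $b=u_{t_k}$. If $i=k$, take $\theta=0$.

Otherwise $\tau=1/(\eta S)$. Let $j\in[i,k]$ be the integer divisible by the highest power $2^\ell$ of two. It is the only multiple of $2^\ell$ in $[i,k]$. Put $t_*=t_j$ and $u_*=u_{t_*}$. The two runs at level $\ell$ therefore track

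$$g^+=S\sum_{t_*<t\le t_k}(u_t-u_*)p_t,\qquad g^-=S\sum_{t_i\le t<t_*}(u_*-u_t)p_t.$$

Splitting the integral at $u_*$ gives

$$S\int_a^bF\,du=g^-+(u_*-a)SF_{t_i-1}-g^++(b-u_*)SF_{t_k}.\tag{17}$$

Since $\Gamma_{i-1}\le\tau$ and $1-\Gamma_k\le\tau$, inequality (16) gives

$$S|F_{t_i-1}-\Gamma_{i-1}|\le2,\qquad S|F_{t_k}-\Gamma_k|\le2.$$

(For $i=1$, the first difference is zero.) The weights $\beta$ in (9) for $g^-$ and $g^+$ are $1+SF_{t_i-1}$ and $1+S(1-F_{t_k})$. Both are at most $3+1/\eta\le1/\epsilon$. Hence the estimates of $g^-$ and $g^+$ have errors at most $u_*-a$ and $b-u_*$.

Substitute these estimates into (17), together with $\Gamma_{i-1}$ and $\Gamma_k$. The result is a known linear form within $3(b-a)$ of $S\int_a^bF$. The integral $S\int_a^bG$ is itself a known linear form, and the difference is the required $\theta$.

*Step 4: counting.* By Lemma 2, $q_h(x)$ is within $\gamma/2$ of $\mathbb P[\Lambda_x(\mathbf u)>0]$, where $\Lambda_x=\sum_s\chi_s+\theta$ is a random linear form with a known distribution. As $\mathbf u$ varies, the sets $\{\Lambda:\Lambda(\mathbf u)>0\}$ have VC dimension at most $R$. By (K2), a known multiset of at most $M=(4R/\gamma)^C$ forms approximates this probability within $\gamma/2$ for all $\mathbf u$.

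For a fixed transcript, the at most $NM$ forms belonging to the $N$ sample points have at most $(NM)^R+1$ sign patterns. The transcript and the pattern determine $q_h$ within $\gamma$ on the whole sample. Thus $\ln\mathcal N(\gamma)\le CR\ln(NR/\gamma)$, which gives (14). ∎

### 3.3. Lower bound

**Theorem 3 (Reliable shattering).** *If $w\ge2\log_2(2S)$, then $H_w$ satisfies*

$$d_{rel}^{(S)}\ge\frac1C\prod_{i=0}^{d-1}(n_i+1)\cdot\log_2(2S).\tag{18}$$

*If in addition $S\ge D^{15}$, then*

$$d_{rel}^{(S)}\ge\frac{D\log_2(2S)}{C\ln D}.\tag{19}$$

**Proof.** For features $1,\dots,d-1$ we choose a grid $\mathcal G$ of angles and a number $\kappa>0$ with the following property. For every labelling $y$ of $\mathcal G$, a $\pm1$-valued measurement of the qubits carrying these features has mean $\kappa y$ on $\mathcal G$. The initial state does not depend on $y$. If $d=1$, the grid is a single point.

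* For (18), take $n_i+1$ equally spaced angles in coordinate $i$. By (P1), $\kappa=1$ works.
* For (19), take $2n_i+1$ equally spaced angles. By (P2), the inverse of the matrix of outcome probabilities has operator norm at most $D$. So $y$ is a combination of these probabilities with coefficients of magnitude at most $D\|y\|_2\le D^{3/2}$. Tossing a biased coin after each outcome gives $\kappa=D^{-3/2}$.

Set

$$A=20/\kappa^2,\qquad B=40A+1,\qquad L=\lfloor\log_B(S/A)\rfloor,\qquad k=\lceil n_0/2\rceil.$$

Assume for now that $S\ge AB$. Then $L\ge1$ and $S<B^{L+2}\le B^{3L}$. For $1\le\ell\le L$, choose $\delta_\ell\in(0,\pi/k]$ with $\sin^2(k\delta_\ell/2)=AB^\ell/S$. The points to be shattered are indexed by triples $(\ell,z,g)$, with $z\in\mathbb Z_k$ and $g\in\mathcal G$. Their angles, modulo $2\pi$, are

$$\phi_0=2\pi z/k+\delta_\ell,\qquad(\phi_1,\dots,\phi_{d-1})=g.$$

Fix a labelling $y(\ell,z,g)$. One shot proceeds as follows.

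1. Choose a *type* $j\in\{1,\dots,L\}$ with probability $B^{-j}$. With the remaining probability, output $0$.
2. Use $k$ qubits of feature $0$, prepared in $(|0^k\rangle+|1^k\rangle)/\sqrt2$. Test for the state $(|0^k\rangle-|1^k\rangle)/\sqrt2$. The test succeeds with probability $\sin^2(k\phi_0/2)$. If it fails, output $0$.
3. On $k-1$ further qubits of feature $0$, undo the angle $\delta_j$ and perform (P1) with $M=k$. Call the outcome $z'$.
4. Measure the other features to obtain a sign $\zeta$ with mean $\kappa\,y(j,z',g)$. Output $\zeta B^{2j}$.

This uses $2k-1\le n_0$ uploads of feature $0$. All outputs are integers of magnitude at most $S^2<2^{w-1}$, so the procedure belongs to $H_w$.

Consider the point $(\ell,z,g)$, with label $y$. Among $S$ shots, the expected number of non-zero outputs of type $j$ is $AB^{\ell-j}$. We bound three bad events.

* A non-zero output of type $j>\ell$ occurs with probability at most $A/(B-1)=1/40$.
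* The outputs of types $j<\ell$ have expected total magnitude $\sum_{j<\ell}AB^{\ell+j}\le B^{2\ell}/40$. By Markov's inequality, their total magnitude reaches $B^{2\ell}$ with probability at most $1/40$.
* For type $\ell$, step 3 returns $z'=z$. These outputs sum to $B^{2\ell}I$, where $I$ is an integer with $\mathbb E[yI]=A\kappa$ and variance at most $A$. By Chebyshev's inequality, $\mathbb P[yI\le0]\le1/(A\kappa^2)=1/20$.

Outside these events the sum has sign $y$. So $kL|\mathcal G|$ points are reliably shattered.

We have $k\ge(n_0+1)/3$, $k\ge(2n_0+1)/5$ and $L\ge\ln S/(3\ln B)$. For $\kappa=1$, this proves (18) when $S\ge AB=16020$. For smaller $S$, (P1) identifies each of $\prod_i(n_i+1)$ grid points with certainty, and (18) follows after adjusting $C$. For $\kappa=D^{-3/2}$, we have $AB\le16020D^6\le D^{15}$ because $D\ge3$, and $\ln B\le C\ln D$. This proves (19). ∎

## 4. Discussions

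### 4.1. Applicability of the bounds

The lower bound constrains every learning algorithm. Define the minimax excess error

$$\mathcal E(N,S)=\inf_{\text{learner}}\ \sup_{\text{distribution}}\Big(\mathbb E\,E_{out}(\text{output})-\inf_{h\in H_w}E_{out}(h)\Big),$$

where the learner receives $N$ examples and may output any randomized classifier.

**Corollary 1 (Minimax rate).** *For $w\ge2\log_2(2S)$,*

$$\frac1C\min\Bigg\{1,\sqrt{\frac{D\log_2(2S)}{KN}}\Bigg\}\le\mathcal E(N,S)\le C\ln^3(2N)\sqrt{\frac{D\log_2(2S)}N}.$$

*One may always take $K=2^d$, and one may take $K=\ln D$ when $S\ge D^{15}$. The same bounds hold for the supremum over distributions of the left-hand side of (8), with $H=H_w$.*

**Proof.** Minimizing $E_{in}$ gives expected excess error at most the left-hand side of (8). It therefore suffices to prove the lower bound on $\mathcal E$.

Let the input be uniform on $m=d_{rel}^{(S)}$ reliably shattered points. Draw independent fair signs $\sigma_j$, and give point $j$ the label $\sigma_j$ with probability $\frac12+\alpha$, where $\alpha=\frac18\min\{1,\sqrt{m/N}\}$. Some $h\in H_w$ has error at most $\frac12-0.8\alpha$.

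Flipping one $\sigma_j$ changes the law of the training set by relative entropy at most $16\alpha^2N/m$. By Pinsker's inequality, the learner's prediction at point $j$ has correlation at most $\alpha\sqrt{8N/m}<0.4$ with $\sigma_j$. Its average error is thus at least $\frac12-0.4\alpha$. Hence $\mathcal E\ge0.4\alpha$. Now apply Theorem 3 and $\prod_i(n_i+1)\ge2^{-d}D$. ∎

For a single encoding gate, the ideal VC dimension is $3$. Yet as $S$ grows, with $w\ge2\log_2(2S)$, the number of examples needed for a small constant excess error is $(\log S)^{1+o(1)}$.

Theorem 2 uses only that the shots are i.i.d. with finitely many outcomes, whose probabilities lie in a fixed space of dimension $D$. It therefore covers mixed initial states, input-independent noise channels, trainable observables and a random choice of measurement in each shot.

### 4.2. Reduction to the previous results

Suppose that $O$ has two eigenvalues. Then $q_h$ is a continuous monotone function of one outcome probability, so each set $\{q_h>t\}$ is the positivity set of a member of $\mathcal V$. Thus $d_{VC}^{(S)}\le D$ for every $S$, as in (1). Since $q_h=\int_0^1\mathbf 1[q_h>t]\,dt$, the VC generalization bound for dimension $D$ also carries over. The growth with $S$ cannot be seen with two-outcome measurements.

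There is no conflict with the law of large numbers. For a fixed hypothesis and an input with $\langle O\rangle+c\ne0$, the label (4) converges to the ideal label. That convergence is not uniform over hypotheses and inputs.

### 4.3. An example without variational gates

For one upload, training the readout weights is enough. Apply $R_Y(\pi x)$ to a qubit in state $|0\rangle$. Controlled on this qubit being $1$, prepare a fixed state of $L$ further qubits in which only qubit $j$ is excited with probability $B^{-j}$, and none is excited otherwise. Here $B=801$ and $L=\lfloor\log_B(S/20)\rfloor\ge1$. Measure

$$O=\sum_{j=1}^Lc_j\frac{1-Z_j}2$$

with trainable real weights $c_j$. This is the type of readout used in [5, Theorem 2].

The ideal classifiers have the form $\operatorname{sgn}(\alpha\sin^2(\pi x/2)+c)$, so their VC dimension is $2$. The weights $c_j=y_jB^{2j}$ reproduce the output distribution in the proof of Theorem 3. The $S$-shot classifiers therefore reliably shatter $L=\Theta(\log S)$ points.

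The mechanism is visible here. The ideal label depends on the weights only through one linear combination. The $S$-shot label usually follows the largest weight that is actually observed, and the input decides which weight that is.

## 5. Conclusion

The bound $\prod_i(2n_i+1)$ of Chen *et al* is attained for exact expectation values, but it does not extend to finite readout of many-valued observables. With unrestricted width and trainable gates, the worst-case VC dimension of the most likely label is $\prod_i(2Sn_i+1)$. The worst-case generalization error is $\sqrt{D\log(2S)/N}$, capped at a constant and up to logarithmic factors in $N$ and $D$, when $d$ is fixed or $S\ge D^{15}$.

The lower bounds use specially placed inputs and outcomes of widely different magnitudes, and they make no claim about typical trained circuits. It remains open whether the factors $\ln^3(2N)$ in (8) and $\ln D$ in (19) can be removed. The exact rate for growing $d$ and few shots is not determined here.

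## Data availability statement

This work is theoretical and uses no data.
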